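\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\allowdisplaybreaks

\begin{document}
\title{On Optimality of Greedy Policy for Nonlinear Rewards in Restless Bandits: The Threshold Is Relative Risk Aversion Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the restless bandit in which a user senses $k$ of $n$ identical, positively correlated two-state Markov channels and earns a function of the number $X$ found good. The greedy policy is known to be optimal for linear rewards. For nonlinear rewards, the existing guarantees restrict the discount factor, the channel statistics or the number of channels. We determine the utilities for which no such restriction is needed. For a nondecreasing $u$, the greedy policy is optimal in all systems with reward $u(a+bX)$, $a\ge b>0$, if and only if $u(x)$ is concave and $xu(x)$ is convex. For smooth $u$ this says that the relative risk aversion lies between $0$ and $2$. The equivalence holds for the long-run average reward, and also for finite horizons from the stationary initial belief. For each fixed $k$ we give a closed-form sufficient condition on the reward alone, and show that among concave rewards it is necessary up to an absolute constant. As a consequence, the greedy policy earns at least $e/(e+1)$ of the optimum for every nonnegative nondecreasing concave reward.
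\end{abstract}

\section{Introduction}
A user has access to $n$ channels, which are independent copies of a Markov chain with a good state $1$, a bad state $0$ and transition probabilities $p_{ij}$. In every slot the user senses $k$ channels and is paid according to how many of them are good. The other channels keep evolving unobserved. This is a restless bandit~\cite{Whittle}, a class of problems that is PSPACE-hard in general~\cite{PT}. When $p_{11}\ge p_{01}$, the greedy policy is a round robin that needs no knowledge of the transition probabilities~\cite{ZKL}. A guarantee for it is therefore most useful if it needs no such knowledge either.

Earlier work follows two directions. One develops index policies and approximation algorithms~\cite{LZ,GMS}. The other asks when the greedy policy is exactly optimal; see~\cite[Sec.~7]{NM} for a review. For the linear reward it is optimal whenever $p_{11}\ge p_{01}$~\cite{ALJZK,AL}. If only one good channel can be used, it may fail~\cite{WC}. To explain this contrast, Liu, Wang and Chen~\cite{LWC} introduced \emph{standard} rewards and asked how the form of the reward governs optimality. Their condition on the discount factor is
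\[
\beta\le \frac{F'_{\min}}{F'_{\max}\,\bigl(1-(1-p_{11})^{n-k-1}\bigr)},
\]
where $F'_{\min}$ and $F'_{\max}$ are the extreme slopes of the expected reward. Related conditions cover non-identical channels and imperfect sensing~\cite{WCLA}. For a user who can access $m$ of the $k$ sensed channels, Liu, Liu and Ahmad~\cite{LLA} prove optimality over a finite horizon if $\beta$ is at most the slope ratio. They prove it for the average reward if $\lambda/(1-\lambda)$ is below the slope ratio, where $\lambda=p_{11}-p_{01}$. This forces $\lambda<1/2$. None of these results gives a nonlinear reward for which the greedy policy is optimal for all $n$ and all $p_{11}\ge p_{01}$ without discounting.

There is a technical reason. The usual induction proves optimality from every belief vector in $[p_{01},p_{11}]^n$, and for $k=2$ that statement is false for every strictly concave reward (Appendix~\ref{app:initial}). Restricting attention to the beliefs that the greedy policy visits does not help, because a competing policy can leave them by keeping good channels in reserve. We instead tell the user, free of charge, when a channel known to be good is resampled from the stationary law. The greedy policy makes no use of this information. For every policy, however, each belief now either equals $1$ or is at most the stationary probability. On this state space, the benefit of an additional observation contracts by the factor $\lambda$ in each slot, and this contraction takes the place of discounting.

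Bounding a dynamic program by revealing information is a standard idea~\cite{BSS}. The use of an affine value function on unsorted lists, with comparisons between rotated lists, comes from~\cite{ALJZK,AL}. The new ingredients are the choice of information, which makes the bound exact, and a state-dependent bound on the value of an observation. The contributions are as follows.
\begin{itemize}
\item We characterize the utilities for which the greedy policy is always optimal (Theorem~\ref{thm:utility}).
\item For each $k$ we give a sufficient condition on the reward alone (Theorem~\ref{thm:suff}). It allows the largest increment of the reward to be of order $k^2$ times the smallest. We also give a necessary condition (Theorem~\ref{thm:nec}). For concave rewards the two agree up to a factor of $8$, and the constant in the sufficient condition is best possible (Corollary~\ref{cor:sharp}).
\item We show that the greedy policy is within a factor $e/(e+1)$ of optimal for all nonnegative concave standard rewards. For finding one idle channel the factor is $1-O(\log k/k)$ (Corollary~\ref{cor:approx}).
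\end{itemize}

Section~\ref{sec:model} states the model. Section~\ref{sec:reward} studies the reward and the value functions. Section~\ref{sec:opt} contains the theorems, Section~\ref{sec:app} gives three applications, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:model}
Throughout, $1\le k<n$ and $0<p_{01}\le p_{11}<1$. Put
\[
\lambda=p_{11}-p_{01},\qquad \pi=\frac{p_{01}}{1-\lambda},\qquad \tau(\omega)=\lambda\omega+(1-\lambda)\pi .
\]
Thus $\pi$ is the stationary probability of the good state. We realize the chains in the usual way. Between two slots, each channel independently keeps its state with probability $\lambda$. Otherwise it is \emph{refreshed}, that is, given a new independent Bernoulli$(\pi)$ state.

The belief vector $\Omega(t)=(\omega_1(t),\dots,\omega_n(t))$ lists the conditional probabilities that the channels are good in slot $t$. The initial states are independent. A sensed channel has next belief $p_{11}$ or $p_{01}$ according to its state, and an unsensed channel has next belief $\tau(\omega_i(t))$. Let $X_t$ be the number of good channels among the $k$ sensed in slot $t$. Given a reward $f:\{0,\dots,k\}\to\mathbb R$, a horizon $T$ and $\beta\in[0,1]$, the objective is to maximize
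\begin{equation}\label{eq:obj}
\E\Bigl[\sum_{t=1}^T\beta^{t-1}f(X_t)\Bigm|\Omega(1)\Bigr].
\end{equation}
A policy is \emph{average optimal} if, from every $\Omega(1)$, the $\liminf$ of its $T^{-1}\E\sum_{t\le T}f(X_t)$ is at least the $\limsup$ under any other policy.

The greedy policy senses $k$ channels with the largest beliefs. By symmetry its value does not depend on how ties are broken. Since $\tau$ is nondecreasing with values in $[p_{01},p_{11}]$, we may take it to be the following round robin~\cite{ZKL,AL}. List the channels by decreasing initial belief. In each slot sense the first $k$, and move those found bad to the end of the list, in order of index.

We study two properties of a reward $f$.
\begin{itemize}
\item[] \textbf{(FH)} For all $n,p_{01},p_{11},T,\beta$, the greedy policy maximizes \eqref{eq:obj} from $\Omega(1)=(\pi,\dots,\pi)$.
\item[] \textbf{(AV)} For all $n,p_{01},p_{11}$, the greedy policy is average optimal.
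\end{itemize}

\section{Standard Rewards and Side Information}\label{sec:reward}
\subsection{Features of the Immediate Reward}
In~\cite{LWC}, an expected reward $F(\omega_1,\dots,\omega_k)$ is called standard if it is symmetric, and affine and nondecreasing in each variable. Expanding in each variable shows that these are exactly the functions $F=\E f(X)$ with $f$ nondecreasing, where $f(j)$ is the value of $F$ at $j$ ones and $k-j$ zeros. We call such an $f$ standard as well, and write
\[
d_j=f(j)-f(j-1)\ge0,\qquad B(q)=F(q,\dots,q)=\E f(\Bin(k,q)).
\]
Our sufficient condition is
\begin{equation}\label{eq:C}
d_l\ \le\ d_j\ \le\ \frac{(k+1)(l+1)}{j(j+1)}\,d_l\qquad\text{for all }1\le j<l\le k .
\end{equation}
The rewards satisfying \eqref{eq:C} form a convex cone. It contains every standard reward with
\begin{equation}\label{eq:local}
\frac{j}{j+2}\,d_j\le d_{j+1}\le d_j\qquad(1\le j<k),
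\end{equation}
because \eqref{eq:local} says that $d_j$ is nonincreasing and $j(j+1)d_j$ is nondecreasing.

For $1\le l\le k$ and integers $w\ge0$, define
\[
\Phi_l(w)=\frac{(l+1)\,d_l}{\min(w,l)+1}.
\]
This function is nonincreasing in $w$ and equals $d_l$ for $w\ge l$. It will bound the value of an additional observation when $w$ channels are known to be good.

\begin{lemma}\label{lem:phi}
Let $f$ be standard and satisfy \eqref{eq:C}, and let $\Phi=\Phi_l$ for any $l$.
\begin{itemize}
\item[(a)] If $Z\sim\Bin(w,\lambda)$, then $\lambda\,\E\Phi(Z)\le\Phi(w)$.
\item[(b)] Let $0\le z<k$, $m=k-z$ and $1\ge x_1\ge\dots\ge x_m\ge0$. Let $J=z+\xi_1+\dots+\xi_{m-1}$, where the $\xi_i$ are independent Bernoulli$(x_i)$ variables. Then
\[
\E\bigl[x_md_{J+1}+(1-x_m)\Phi(J)\bigr]\le\Phi(z).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The sequence $(w+1)\Phi(w)$ is nondecreasing, so
\[
\lambda\,\E\Phi(Z)\le(w+1)\Phi(w)\,\E\frac{\lambda}{Z+1}=\Phi(w)\bigl(1-(1-\lambda)^{w+1}\bigr).
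\]
(b) The difference $D(w)=\Phi(w)-\Phi(w+1)$ equals $(l+1)d_l/((w+1)(w+2))$ for $w<l$ and $0$ for $w\ge l$. It is nonnegative and nonincreasing. We have
\[
d_{w+1}\le\Phi(w)+(k-1-w)D(w)\qquad(0\le w<k).
\]
Indeed, the right side is $(k+1)(l+1)d_l/((w+1)(w+2))$ for $w<l$ and $d_l$ for $w\ge l$. The inequality is thus trivial for $w=l-1$, and is part of \eqref{eq:C} otherwise.

Put $J_i=z+\xi_1+\dots+\xi_i$. Using $k-1-J\le m-1$, $x_m\le x_i$ and $J\ge J_{i-1}$, we obtain
\[
\E\bigl[x_md_{J+1}+(1-x_m)\Phi(J)\bigr]\le\E\Phi(J)+\sum_{i=1}^{m-1}x_i\,\E D(J_{i-1}).
\]
Since $x_i\,\E D(J_{i-1})=\E\Phi(J_{i-1})-\E\Phi(J_i)$, the right side equals $\Phi(z)$.
\end{proof}

\subsection{Features of the Accumulated Reward}
The \emph{informed system} has the same channels, actions and rewards as the original one. In addition, a channel becomes \emph{marked} when it is sensed good. It stays marked, whether or not it is sensed again, until it is next refreshed. Before each decision the user is told which channels are marked. A marked channel is certainly good, and a channel that has just lost its mark has belief $\pi$.

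A state is written $(z;Q)$, where $z$ is the number of marked channels and $Q$ lists the beliefs of the other $n-z$. Each observation and each report concerns a single channel, so the channels remain conditionally independent. We write $x[r]$ for $r$ copies of $x$, use commas for concatenation, and apply $\tau$ entrywise. A list is \emph{ordered} if it is nonincreasing with entries in $[0,\pi]$. If $Q$ is ordered, so are $\tau Q$, $(\pi,Q)$ and $(Q,0)$.

The \emph{list policy} senses $\min(z,k)$ marked channels and the first $m=\max(k-z,0)$ channels of the list. It moves channels found bad to the end of the list, in order of index, and puts channels that lose their mark at the head. It is defined for every $Q\in[0,1]^{n-z}$, ordered or not.

Let $W_t$ be the value of the list policy before sensing in slot $t$, and $U_t$ its remaining value just after sensing. Then $U_T=0$ and
\begin{align}
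W_t(z;Q)&=\E\bigl[f(\min(z,k)+N)+U_t(z+N;\,Q_{>m},0[m-N])\bigr],\label{eq:W}\\
U_t(w;Q)&=\beta\,\E\,W_{t+1}(Z;\,\pi[w-Z],\tau Q),\qquad Z\sim\Bin(w,\lambda).\label{eq:U}
\end{align}
Here $N$ is the number of good channels among the first $m$ of the list, and $Q_{>m}$ is the list without them.

Let $W^*_t$ and $U^*_t$ be the corresponding optimal values in the informed system. They are symmetric in the entries of $Q$ and are also related by \eqref{eq:U}. Since the list policy is feasible, $W_t^*\ge W_t$ and $U_t^*\ge U_t$ on all lists.

\begin{lemma}\label{lem:affine}
The functions $W_t$ and $U_t$ are affine in each entry of the list. Moreover,
\begin{align}
W_t(z;\pi[r],1,Q)&=W_t(z+1;\pi[r],Q)&&\text{if }z+r<k,\label{eq:oneW}\\
U_t(w;1,Q)&=U_t(w+1;Q)&&\text{if }w<k.\label{eq:oneU}
\end{align}
\end{lemma}
\begin{proof}
Affinity follows from \eqref{eq:W} and \eqref{eq:U} by backward induction. In \eqref{eq:oneW}, the entry $1$ is sensed and becomes marked, and both sides sense the same other channels. For \eqref{eq:oneU} with $t<T$, write $\tau(1)=\lambda+(1-\lambda)\pi$. By affinity and \eqref{eq:oneW}, both sides equal
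\[
\beta\,\E\bigl[\lambda W_{t+1}(Z+1;\pi[w-Z],\tau Q)+(1-\lambda)W_{t+1}(Z;\pi[w-Z+1],\tau Q)\bigr]
\]
with $Z\sim\Bin(w,\lambda)$.
\end{proof}

To start the informed system from $\Omega(1)$, list the channels by decreasing belief. If $\omega_i(1)>\pi$, then with probability $(\omega_i(1)-\pi)/(1-\pi)$ we mark channel $i$ and make it good. Otherwise we draw its state as Bernoulli$(\pi)$. Done independently for each such channel, this preserves the law of the initial states. It produces a random state $(z_1;Q_1)$ with $Q_1$ ordered.

\begin{lemma}\label{lem:relax}
The maximum of \eqref{eq:obj} is at most $\E W_1^*(z_1;Q_1)$. If at most $k$ entries of $\Omega(1)$ exceed $\pi$, the greedy policy earns exactly $\E W_1(z_1;Q_1)$.
\end{lemma}
\begin{proof}
The first claim holds because the user may ignore the marks. For the second, all initially marked channels are among the first $k$, so the list policy and the round robin sense the same channels in slot $1$. After sensing, the marked channels are exactly those just found good, and there are at most $k$ of them. Each keeps its mark or goes to the head of the list, so each is sensed again. The remaining channels stand in the same order under both policies. By induction the two policies always sense the same channels.
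\end{proof}

\section{Optimality of the Greedy Policy}\label{sec:opt}
We first state the three theorems. We then prove two lemmas by a joint induction and deduce the theorems.

\begin{theorem}\label{thm:utility}
Let $u:(0,\infty)\to\mathbb R$ be nondecreasing. Consider the rewards $f(j)=u(a+bj)$, $0\le j\le k$, for all $k\ge1$ and $a\ge b>0$. The following are equivalent.
\begin{itemize}
\item[(i)] All these rewards have property (FH).
\item[(ii)] All these rewards have property (AV).
\item[(iii)] $u(x)$ is concave and $xu(x)$ is convex.
\end{itemize}
If $u$ is twice differentiable with $u'>0$, then (iii) reads $0\le-xu''(x)/u'(x)\le2$.
\end{theorem}

\begin{theorem}\label{thm:suff}
Let $f$ be standard and satisfy \eqref{eq:C}. Let $n,p_{01},p_{11},T,\beta$ be arbitrary.
\begin{itemize}
\item[(a)] If at most $k$ entries of $\Omega(1)$ exceed $\pi$, the greedy policy maximizes \eqref{eq:obj}.
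\item[(b)] From every $\Omega(1)$, the greedy policy is within $(f(k)-f(0))(1-\lambda)^{-n}$ of the maximum of \eqref{eq:obj}.
\end{itemize}
In particular, $f$ has properties (FH) and (AV).
\end{theorem}

\begin{theorem}\label{thm:nec}
If a standard reward has property (FH) or property (AV), then
\begin{equation}\label{eq:N}
(l+1)\,d_l\ \ge\ \frac{q}{1-q}\Bigl(f(\min(l+1,k))-B(q)\Bigr)\qquad(1\le l\le k,\ 0<q<1).
\end{equation}
\end{theorem}

Theorem~\ref{thm:nec} is proved in Appendix~\ref{app:nec}. For Theorem~\ref{thm:suff} we measure the effect of observing one more channel, of belief $y$, without using a sensing opportunity. For $G=W_t$ or $G=U_t$, put
\[
\Delta G(z,r,y,Q)=y\,G(z+1;\pi[r],Q)+(1-y)\,G(z;\pi[r],Q,0)-G(z;\pi[r],y,Q).
\]
In the next two lemmas, $f$ is standard and satisfies \eqref{eq:C}.

\begin{lemma}\label{lem:probe}
Let $Q$ be ordered, $y\in[0,\pi]$, $r\ge0$ and $1\le l\le k$. Then for all $z$ and $t$,
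\[
\Delta U_t(z,r,y,Q)\le(1-y)\Phi_l(z),\qquad \Delta W_t(z,r,y,Q)\le(1-y)\Phi_l(z).
\]
\end{lemma}

\begin{lemma}\label{lem:list}
If $Q$ is ordered, then $W_t^*(z;Q)=W_t(z;Q)$ for all $z$ and $t$.
\end{lemma}

\begin{remark}
The bound on $\Delta U_t$ uses both lemmas at slot $t+1$, and the other two claims at slot $t$ use that bound. In Lemma~\ref{lem:probe}, $y$ may be smaller than entries of $Q$. In both lemmas, $z$ may exceed $k$.
\end{remark}

\begin{proof}[Proof of Lemmas \ref{lem:probe} and \ref{lem:list}]
We use backward induction on $t$. If $t<T$, assume both lemmas at slot $t+1$. Then
\begin{equation}\label{eq:Ustar}
U_t^*=U_t\quad\text{on ordered lists},
\end{equation}
which is also true for $t=T$. Write $\Phi=\Phi_l$.

\medskip\noindent\emph{Step 1: the bound on $\Delta U_t$.}
For $t=T$ there is nothing to prove. Otherwise let $Z\sim\Bin(z,\lambda)$, $s=r+z-Z$ and $W=W_{t+1}$. By \eqref{eq:U} and affinity,
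\begin{align*}
U_t(z+1;\pi[r],Q)&=\beta\,\E\bigl[\lambda W(Z+1;\pi[s],\tau Q)+(1-\lambda)W(Z;\pi[s+1],\tau Q)\bigr],\\
U_t(z;\pi[r],Q,0)&=\beta\,\E\bigl[\lambda W(Z;\pi[s],\tau Q,0)+(1-\lambda)W(Z;\pi[s],\tau Q,\pi)\bigr],\\
U_t(z;\pi[r],y,Q)&=\beta\,\E\bigl[\lambda W(Z;\pi[s],y,\tau Q)+(1-\lambda)W(Z;\pi[s+1],\tau Q)\bigr].
\end{align*}
The list $(\pi[s+1],\tau Q)$ is ordered. By Lemma~\ref{lem:list} at slot $t+1$ and the symmetry of $W^*_{t+1}$,
\[
W(Z;\pi[s],\tau Q,\pi)\le W^*_{t+1}(Z;\pi[s+1],\tau Q)=W(Z;\pi[s+1],\tau Q).
\]
So the terms with the factor $1-\lambda$ make a nonpositive contribution to $\Delta U_t$. Lemma~\ref{lem:probe} at slot $t+1$ and Lemma~\ref{lem:phi}(a) now give
\[
\Delta U_t(z,r,y,Q)\le\beta\lambda\,\E\,\Delta W(Z,s,y,\tau Q)\le(1-y)\lambda\,\E\Phi(Z)\le(1-y)\Phi(z).
\]

\medskip\noindent\emph{Step 2: the bound on $\Delta W_t$.}

\emph{Case 1: $z\ge k$.} Only marked channels are sensed, so $\Delta W_t=\Delta U_t$ and Step 1 applies.

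\emph{Case 2: $z<k$ and $r<m$, where $m=k-z$.} Let $R=(\pi[r],Q)=(x_1,x_2,\dots)$. This list is ordered and has $n-z-1\ge m$ entries. By affinity and \eqref{eq:oneW},
\[
\Delta W_t(z,r,y,Q)=(1-y)\bigl[W_t(z;R,0)-W_t(z;\pi[r],0,Q)\bigr].
\]
Both terms sense the $z$ marked channels and the channels with beliefs $x_1,\dots,x_{m-1}$. Let $J$ be the number of these that are good, and put $x=x_m$ and $Q'=(R_{>m},0[k-J])$. The last sensed channel has belief $x$ in the first term and $0$ in the second. Hence
\begin{align*}
W_t(z;R,0)&=\E\bigl[f(J)+xd_{J+1}+xU_t(J+1;Q')+(1-x)U_t(J;Q',0)\bigr],\\
W_t(z;\pi[r],0,Q)&=\E\bigl[f(J)+U_t(J;x,Q')\bigr].
\end{align*}
The list $Q'$ is ordered. By Step 1 and Lemma~\ref{lem:phi}(b), the difference is
\[
\E\bigl[xd_{J+1}+\Delta U_t(J,0,x,Q')\bigr]\le\E\bigl[xd_{J+1}+(1-x)\Phi(J)\bigr]\le\Phi(z).
\]

\emph{Case 3: $z<k$ and $r\ge m$.} Both sides of the desired inequality are affine in $y$, so it suffices to treat $y=\pi$ and $y=0$. For $y=\pi$ we have
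\[
\Delta W_t(z,r,\pi,Q)=\Delta W_t\bigl(z,0,\pi,(\pi[r],Q)\bigr),
\]
and Case 2 applies. For $y=0$, both remaining terms sense the same $m$ channels of belief $\pi$. With $N\sim\Bin(m,\pi)$, Step 1 gives
\[
\Delta W_t(z,r,0,Q)=\E\,\Delta U_t\bigl(z+N,r-m,0,(Q,0[m-N])\bigr)\le\E\Phi(z+N)\le\Phi(z).
\]

\medskip\noindent\emph{Step 3: optimality in slot $t$.}
Rank the marked channels first, followed by the others in the order of $Q$. Let $A$ be an action other than the top $k$ channels. Let $i$ be the highest-ranked channel outside $A$, and choose $i'\in A$ ranked below $i$. We show that, with optimal continuation, replacing $i'$ by $i$ does not decrease the value.

Condition on the states of the $k-1$ channels in $A\setminus\{i'\}$, and let $J$ of them be good. Mark the good ones and give the bad ones belief $0$. Let $w$ be the resulting total number of marked channels. Let $R$ be the ordered list of beliefs of the unmarked channels other than $i$ and $i'$. If $i$ and $i'$ are both marked, the replacement changes nothing. Two cases remain.

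\emph{Case 1: $i$ is marked and $i'$ has belief $y\le\pi$.} Here $w\ge J+1$. By \eqref{eq:Ustar}, sensing $i'$ is worth
\[
f(J)+yd_{J+1}+yU_t(w+1;R)+(1-y)U_t(w;R,0).
\]
Sensing $i$ is worth $f(J+1)+U_t^*(w;y,R)\ge f(J+1)+U_t(w;y,R)$. The gain from the replacement is thus at least
\[
(1-y)d_{J+1}-\Delta U_t(w,0,y,R).
\]
This is nonnegative by Step 1 with $l=J+1$, since $\Phi_{J+1}(w)=d_{J+1}$.

\emph{Case 2: $i$ and $i'$ are unmarked, with beliefs $x\ge y$.} By the choice of $i$, every marked channel lies in $A$, so $w=J$. For the same reason $(x,R)$ is ordered. By \eqref{eq:Ustar}, sensing $i'$ is worth
\[
f(J)+yd_{J+1}+yU_t(J+1;x,R)+(1-y)U_t(J;x,R,0).
\]
Since $U_t^*\ge U_t$, sensing $i$ is worth at least the same expression with $x$ and $y$ interchanged. By affinity, the gain is at least
\[
(x-y)\bigl[d_{J+1}+U_t(J+1;0,R)-U_t(J;1,R,0)\bigr].
\]
As $J<k$, identity \eqref{eq:oneU} turns the bracket into $d_{J+1}-\Delta U_t(J+1,0,0,R)$. This is nonnegative by Step 1 with $l=J+1$.

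Each replacement lowers the sum of the ranks in $A$, so finitely many replacements lead to the top $k$ channels. That action is therefore optimal. It leaves an ordered list, so by \eqref{eq:Ustar} its value is $W_t(z;Q)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Part (a) follows from Lemmas~\ref{lem:relax} and~\ref{lem:list}.

For (b), the same lemmas show that the list policy in the informed system earns at least the maximum of \eqref{eq:obj}. Let $\theta\ge2$ be the first slot just before which all $n$ channels are refreshed. Then $\E(\theta-1)=(1-\lambda)^{-n}$. In slot $\theta$ no channel is marked, and the states are i.i.d.\ Bernoulli$(\pi)$, independently of the past. From then on the list policy is a round robin, as in the proof of Lemma~\ref{lem:relax}, and so is the greedy policy. Their orders may differ, but by exchangeability their expected rewards from slot $\theta$ on are equal. Before $\theta$ they differ by at most $f(k)-f(0)$ per slot.
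\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
Assume (iii) and put $x_j=a+bj$. Concavity gives $d_{j+1}\le d_j$. Convexity of $xu(x)$ gives
\[
0\le x_{j+1}f(j+1)-2x_jf(j)+x_{j-1}f(j-1)=x_{j+1}d_{j+1}-x_{j-1}d_j .
\]
Since $a\ge b$, we have $x_{j-1}/x_{j+1}\ge j/(j+2)$. So \eqref{eq:local} holds, and Theorem~\ref{thm:suff} yields (i) and (ii).

Conversely, assume (i) or (ii). Theorem~\ref{thm:nec} with $l=k-1$ gives
\begin{equation}\label{eq:top}
k\,d_{k-1}\ge\frac q{1-q}\bigl(f(k)-B(q)\bigr)\qquad(k\ge2).
\end{equation}
Take $k=2$ and let $q\to1$. The right side tends to $B'(1)=2d_2$, so $d_1\ge d_2$. That is, $2u(x)\ge u(x-b)+u(x+b)$ whenever $0<b\le x/2$. A monotone, locally midpoint concave function on an open interval is concave. Hence $u$ is concave, and in particular locally Lipschitz.

Next fix $0<x<y$. Take $q=x/y$ and $a=b=y/(k+1)$, and let $k\to\infty$. Then $f(k)=u(y)$, and $k\,d_{k-1}\to y\,u'_-(y)$, where $u'_-$ is the left derivative. Jensen's inequality gives $B(q)\le u(a+bkq)\to u(x)$. So \eqref{eq:top} implies
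\begin{equation}\label{eq:slope}
y(y-x)\,u'_-(y)\ge x\bigl(u(y)-u(x)\bigr).
\end{equation}
For fixed $x$, the chord slope $(yu(y)-xu(x))/(y-x)$ is locally Lipschitz in $y>x$. Its derivative is almost everywhere
\[
\frac{y(y-x)u'(y)-x(u(y)-u(x))}{(y-x)^2},
\]
which is nonnegative by \eqref{eq:slope}. Thus the chord slopes of $xu(x)$ are nondecreasing in the right endpoint, and $xu(x)$ is convex.
\end{proof}

\begin{corollary}\label{cor:sharp}
For a concave standard reward, let $\kappa\in[0,\infty]$ be the least constant such that
\[
j(j+1)\,d_j\le\kappa\,(k+1)(l+1)\,d_l\qquad(1\le j<l\le k),
\]
with $\kappa=\infty$ if there is none. If $\kappa\le1$, then (FH) and (AV) hold. If $\kappa>8$, both fail. For every $C>1$ there is a concave standard reward with $\kappa=C$ for which both fail.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:suff}. For the second, suppose \eqref{eq:N} holds. Extend $f$ piecewise linearly, let $j<l$ and take $q=j/(2k)$. Then $B(q)\le f(j/2)$ and $f(j)-f(j/2)\ge jd_j/2$. Hence $(l+1)d_l\ge j^2d_j/(4k)$, which gives $\kappa\le8$.

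For the third, take $d_j=C/(j(j+1))$ for $j<k$ and $d_k=1/(k+1)^2$. Then $\kappa=C$. With $X\sim\Bin(k,1/2)$,
\[
f(k)-B(1/2)\ge C\,\E\Bigl[\frac1{X+1}-\frac1k\Bigr]\ge C\Bigl(\frac2{k+2}-\frac1k\Bigr).
\]
For large $k$ this exceeds $(k+1)d_k=1/(k+1)$, so \eqref{eq:N} fails at $l=k$, $q=1/2$.
\end{proof}

\begin{remark}
Some lower bound on $a/b$ is needed in Theorem~\ref{thm:utility}. For $u=\log$ and $k=2$, we have $\kappa\to\infty$ as $a/b\to0$.
\end{remark}

\section{Applications to Cognitive Radio}\label{sec:app}
\subsection{Application 1: Fair Utilities, Capacity and Delay}
Suppose a secondary user has a guaranteed rate $a$ and gains rate $b\le a$ from each idle channel it senses. Consider the $\alpha$-fair utility $u(x)=x^{1-\alpha}/(1-\alpha)$, $\alpha\ge0$, with $u=\log$ at $\alpha=1$~\cite{MW}, applied to the rate in each slot. By Theorem~\ref{thm:utility}, the greedy policy is optimal in all such systems exactly when $\alpha\le2$.

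The case $\alpha=1$ includes the capacity $\log(1+sX)$ obtained by combining $X$ channels of signal-to-noise ratio $s\le1$. The case $\alpha=2$ says that the greedy policy minimizes the average over slots of the time per bit, $1/(a+bX)$. For each $p>1$, there are systems in which it does not minimize the $p$th moment of that time.

\subsection{Application 2: Sensing $k$ Channels and Using at Most $m$}
Here $f(j)=\min(j,m)$, as in~\cite{LLA}. The case $m=1$ is the model of~\cite{WC}. If $m<k$, then $d_k=0$ and $f(k)>B(q)$, so (FH) and (AV) both fail by Theorem~\ref{thm:nec}. The loss is nevertheless uniformly bounded.

\begin{corollary}\label{cor:approx}
Suppose at most $k$ entries of $\Omega(1)$ exceed $\pi$. For $f(j)=\min(j,m)$, the greedy policy earns at least the fraction
\[
\frac1{1+s\ln(1/s)},\qquad s=\frac{m+1}{k+1},
\]
of the maximum of \eqref{eq:obj}. For every concave standard reward with $f(0)\ge0$, it earns at least the fraction $e/(e+1)>0.73$. The same fractions hold for the average reward from every $\Omega(1)$.
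\end{corollary}
\begin{proof}
Let $\tilde f_m(0)=0$, and let $\tilde f_m$ have increments
\[
\tilde d_j=1\quad(j\le m),\qquad \tilde d_j=\frac{m(m+1)}{(k+1)(j+1)}\quad(j>m).
\]
These are nonincreasing, and \eqref{eq:C} is clear for $l\le m$. For $l>m$ we have $j(j+1)\tilde d_j\le m(m+1)=(k+1)(l+1)\tilde d_l$. So $\tilde f_m$ satisfies \eqref{eq:C}. Since $\sum_{j>m}\tilde d_j\le ms\ln(1/s)$,
\[
\min(j,m)\le\tilde f_m(j)\le\bigl(1+s\ln(1/s)\bigr)\min(j,m).
\]
The greedy policy does not depend on the reward and is optimal for $\tilde f_m$. This proves the first claim.

A concave standard reward equals $f(0)+\sum_{m=1}^k(d_m-d_{m+1})\min(j,m)$, where $d_{k+1}=0$. Replace each minimum by $\tilde f_m$. The result satisfies \eqref{eq:C} and lies between $f$ and $(1+1/e)f$, because $s\ln(1/s)\le1/e$. This proves the second claim. For the average reward, use Theorem~\ref{thm:suff}(b) in place of (a).
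\end{proof}

For $m=1$ the fraction is $1-O(\log k/k)$, uniformly in $n$, $T$, $\beta$ and the transition probabilities.

\subsection{Application 3: All Sensed Channels Must Be Idle}
The third model of~\cite{LWC} has $F=\prod_{i\le k}\omega_i$, so $d_{k-1}=0$ and $d_k=1$ for $k\ge2$. Letting $q\to1$ in \eqref{eq:N} with $l=k-1$ shows that each of (FH) and (AV) requires $d_{k-1}\ge d_k$. Both properties therefore fail for this reward, and for every strictly convex standard reward with $k\ge2$.

\section{Conclusion}\label{sec:concl}
For positively correlated channels, the greedy policy is optimal without conditions on the system for precisely the utilities with relative risk aversion between $0$ and $2$. For an individual reward at a fixed $k$, our characterization is not exact. A constant factor remains for concave rewards, and for other rewards we have only the necessary condition \eqref{eq:N}. When $k=2$, for example, $d_2\le d_1\le\frac92d_2$ is sufficient, while \eqref{eq:N} requires $d_2\le d_1\le(5+2\sqrt3)d_2$. Closing this gap and treating non-identical channels are left open.

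\appendices
\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}
Suppose \eqref{eq:N} fails for some $l$ and $q$. Put $\rho=q/(1-q)$ and $g=B(q)$. For small $\delta>0$, choose the channels with $p_{11}=1-\delta$ and $\pi=\rho\delta$. Then $p_{01}=\pi\delta/(1-\pi)$ and $\lambda=1-\delta/(1-\pi)$. All asymptotic notation refers to $\delta\to0$ with $f$ and $q$ fixed. The argument is a policy improvement based on the Poisson equation.

\medskip\noindent\emph{Step 1: the greedy policy earns at most $g$ per slot.}
Let $K(x,\cdot)$ be the law of the sum of independent $\Bin(x,1-\delta)$ and $\Bin(k-x,\pi)$ variables. This kernel counts the ones among $k$ independent two-state chains. It is stochastically monotone and has stationary law $\Bin(k,q)$.

Start the greedy policy from $(\pi,\dots,\pi)$ and put $X_0=0$. Every channel that was not found good in the previous slot has belief at most $\pi$. So the conditional law of $X_{t+1}$ is stochastically dominated by $K(X_t,\cdot)$. By induction, $\E f(X_t)\le g$ for all $t$ and $n$.

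\medskip\noindent\emph{Step 2: the Poisson equation.}
Let $h=\sum_{t\ge0}(K^tf-g)$, so that $h-Kh=f-g$. Put $H(x)=\delta(h(x+1)-h(x))$ for $0\le x<k$. Couple two copies of the $k$ chains that differ in one coordinate. The difference survives each step with probability $1-\delta-\pi$, so
\[
0\le H(x)\le\frac{\max_jd_j}{1+\rho}.
\]
In particular, $h$ has oscillation $O(1/\delta)$. Two or more chains change in one step with probability $O(\delta^2)$. The Poisson equation therefore gives
\begin{equation}\label{eq:H}
xH(x-1)=f(x)-g+\rho(k-x)H(x)+O(\delta)\ge f(x)-g-O(\delta)
\end{equation}
for $1\le x\le k$, where the term containing $H(k)$ is absent.

\medskip\noindent\emph{Step 3: a better policy with infinitely many channels.}
Take an unlimited supply of stationary channels, and assign one channel to each of $k$ sensors. Normally, a sensor keeps a channel it finds good, and replaces a channel it finds bad by one never sensed before. Let $Y_t$ be the number of assigned channels that are good in slot $t$. Under the normal rule, $Y$ has kernel $K$.

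Follow the normal rule until $Y=l$. Call that slot $0$ and run the following cycle.
\begin{itemize}
\item In slot $1$, one sensor whose channel was good leaves that channel unsensed and tests a new one. It stays assigned to its own channel and returns to it in slot $2$.
\item If the tested channel is good, it is kept as a spare. The first sensor that needs a replacement receives the spare, say in slot $\sigma\ge2$. If there is no spare, put $\sigma=2$.
\item The cycle ends in the first slot $L\ge\sigma$ with $Y_L=l$. That slot is slot $0$ of the next cycle.
\end{itemize}
The cycles are i.i.d., and $\E L<\infty$. Let $\eta=\E\sum_{t=1}^L(f(X_t)-g)$. We have $X_t=Y_t$ except in slot $1$, where $\E[f(X_1)-f(Y_1)]=-d_l+O(\delta)$. Since $Y_L=Y_0$, the Poisson equation gives
\[
\eta=-d_l+O(\delta)+\E\sum_{t=0}^{L-1}\bigl(h(Y_{t+1})-Kh(Y_t)\bigr).
\]

Condition the term with index $t$ on the observations and the states of the assigned channels up to slot $t$. Its conditional mean is zero, with two exceptions. The first occurs at $t=1$, if the unsensed channel was bad. The second occurs at $t=\sigma-1$, if there is a spare.

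The unsensed channel is bad with probability $\delta$. If there is also no spare, the law of $Y_2$ differs from $K(Y_1,\cdot)$ by at most $\pi$ in total variation, and the contribution is $\delta\pi\,O(1/\delta)=O(\delta)$. The event that the unsensed channel is bad and there is a spare has probability $\delta\pi$, so it too contributes $O(\delta)$.

It remains to consider the event that the unsensed channel is good and there is a spare. Its probability is $(1-\delta)\rho\delta$. In slot $\sigma$ the spare is good with conditional probability $\pi+(1-\pi)\lambda^{\sigma-1}$, compared with $\pi$ for a new channel. Let $J$ count the good channels among the other $k-1$ assigned in that slot. With expectation conditional on this event, we obtain
\[
\eta=-d_l+\rho\,\E\bigl[\lambda^{\sigma-1}H(J)\bigr]+O(\delta).
\]

If $l<k$, then $\sigma=2$ and $J=l$ with probability $1-O(\delta)$. The expectation is then $H(l)+o(1)$. If $l=k$, then $\sigma-1$ is the slot of the first failure among $k$ good channels. So $\delta\sigma$ converges in law to an exponential variable of rate $k$, and $J=k-1$ with probability $1-O(\delta)$. The expectation is then $\frac k{k+1}H(k-1)+o(1)$. In both cases \eqref{eq:H} yields
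\[
\eta\ge-d_l+\frac{\rho}{l+1}\bigl(f(\min(l+1,k))-g\bigr)-o(1).
\]
Fix $\delta$ so small that $\eta>0$. By the renewal reward theorem, the policy has average reward $g+\eta/\E L>g$.

\medskip\noindent\emph{Step 4: finitely many channels.}
Choose $T\ge2$ such that the expected reward $R_T$ of this policy over its first $T$ slots exceeds $Tg$. In that time it senses at most $kT$ channels. By Step 1, (FH) fails with $n=kT$ and $\beta=1$.

For (AV), take $M$ blocks of $kT$ channels and run the $T$-slot policy on the blocks in rotation. With probability at least $1-kT\lambda^{(M-1)T}$, every channel of a block has been refreshed since the previous visit. Conditionally on this event, the visit has expected reward $R_T$. For large $M$ the average reward therefore exceeds $g$, and (AV) fails by Step 1.\qed

\section{The Hypothesis on the Initial Belief}\label{app:initial}
The next lemma shows that the hypothesis of Theorem~\ref{thm:suff}(a) cannot be dropped.

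\begin{lemma}
Let $k=2$, $d_1>d_2\ge0$ and $\beta=1$. There are $n,T,p_{01},p_{11}$ and $\Omega(1)\in[p_{01},p_{11}]^n$ for which the greedy policy does not maximize \eqref{eq:obj}.
\end{lemma}
\begin{proof}
Normalize $f(0)=0$. First let $p_{01}=0$, $p_{11}=\lambda=1-\delta$ and $n=T=\infty$. The expected reward in slot $t$ is $O(\lambda^t)$. A strict inequality between two round robins therefore persists for large finite $T$ and $n\ge 2T+2$, and then for small $p_{01}>0$.

Fix $c\ge1$, put $y=c\delta$, and take $\Omega(1)=(\lambda,\lambda,y,y,\dots)$. Compare the greedy policy with the round robin whose second and third channels are interchanged. The value of a round robin is affine in each belief. So the advantage of the greedy policy is $\lambda-y$ times the advantage of run I, started from $(\lambda,1,0,y,\dots)$, over run II, started from $(\lambda,0,1,y,\dots)$. Use the same channel trajectories in both runs. In slot $1$, run I gains $\lambda d_2+\delta d_1$ in expectation.

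Let $\sigma$ be the first slot in which one of the two channels with initial beliefs $\lambda$ and $1$ is bad. The runs earn the same in slots $2,\dots,\sigma$. In each later slot $t$ they sense one common channel. Run I also senses a channel that run II has already found bad. Run II instead tries a new channel, which is good with probability $y\lambda^{t-1}$. This continues until such a trial succeeds. Run II then gains $d_1$ if the common channel is bad and $d_2$ otherwise, and the runs coincide afterwards.

Let $\delta\to0$ and measure time in units of $1/\delta$ slots. Then $\delta\sigma$ converges in law to an exponential variable of rate $2$. The probability that no trial succeeds is at most $\E e^{-c\lambda^\sigma}$, which tends to $\int_0^12ve^{-cv}\,dv\le2/c^2$.

The gain is $d_1$ if the following three events occur in turn. Their limiting conditional probabilities are at least the values shown.
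\begin{itemize}
\item $\delta\sigma\le1$: probability $1-e^{-2}$.
\item In the next $1/c$ time units, the common channel fails and no new channel is good: probability $(1-e^{-1/c})e^{-2}$.
\item In the following $1/c$ time units, a trial of run II succeeds before any new common channel is good: probability $e^{-1}(1-\exp(-e^{-3}))$.
\end{itemize}
The product is at least $\gamma/c$ for an absolute constant $\gamma>0$. In the limit, the net gain of run II is therefore at least $(d_1-d_2)\gamma/c-2d_2/c^2$, which is positive for large $c$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, no.~2, pp.~293--305, 1999.
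\bibitem{ZKL} Q.~Zhao, B.~Krishnamachari, and K.~Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7, 2008, arXiv:0712.0035.
\bibitem{LZ} K.~Liu and Q.~Zhao, ``Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5547--5567, 2010.
\bibitem{GMS} S.~Guha, K.~Munagala, and P.~Shi, ``Approximation algorithms for restless bandit problems,'' \emph{J. ACM}, vol.~58, no.~1, 2010.
\bibitem{NM} J.~Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045.
\bibitem{ALJZK} S.~H.~A. Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and B.~Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, pp.~4040--4050, 2009.
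\bibitem{AL} S.~H.~A. Ahmad and M.~Liu, ``Multi-channel opportunistic access: A case of restless bandits with multiple plays,'' in \emph{Proc. Allerton Conf.}, 2009, arXiv:0910.1954.
\bibitem{WC} K.~Wang and L.~Chen, ``On the optimality of myopic sensing in multi-channel opportunistic access: The case of sensing multiple channels,'' arXiv:1103.1784, 2011.
\bibitem{LWC} Q.~Liu, K.~Wang, and L.~Chen, ``On optimality of greedy policy for a class of standard reward function of restless multi-armed bandit problem,'' arXiv:1104.5391, 2011.
\bibitem{WCLA} K.~Wang, L.~Chen, Q.~Liu, and K.~Al~Agha, ``On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection,'' arXiv:1205.5375, 2012.
\bibitem{LLA} Y.~Liu, M.~Liu, and S.~H.~A. Ahmad, ``Sufficient conditions on the optimality of myopic sensing in opportunistic channel access: A unifying framework,'' arXiv:1309.3692, 2013.
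\bibitem{BSS} D.~B. Brown, J.~E. Smith, and P.~Sun, ``Information relaxations and duality in stochastic dynamic programs,'' \emph{Oper. Res.}, vol.~58, no.~4, pp.~785--801, 2010.
\bibitem{MW} J.~Mo and J.~Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Netw.}, vol.~8, no.~5, pp.~556--567, 2000.
\end{thebibliography}
\end{document}
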